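\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}

\title{The exact convergence region of the inertial forward-backward algorithm for a monotone operator plus a gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the inertial forward-backward algorithm of Lorenz and Pock converges if the backward operator is an arbitrary maximal monotone operator and the forward operator is the gradient of a smooth convex function, as it is in primal-dual splitting. For inertia $\alpha$ and normalized step size $\gamma$, the algorithm converges on all such problems if and only if $\alpha\le 1/3$ and $\gamma<2(1+\alpha)/(1+2\alpha)$. At $\alpha=1/3$ this allows every $\gamma<8/5$, whereas the bound from the theory of co-coercive operators is zero. We also find the exact region for every relaxation parameter in $[1/2,1]$. The results give larger step sizes for inertial primal-dual algorithms. On ill-conditioned strongly monotone problems they improve the worst-case speed by a factor approaching $3/2$, while inertia gives no such gain within the co-coercive range.
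\end{abstract}

\section{Introduction}

Many problems in optimization and image processing take the form of a monotone inclusion in a real Hilbert space $X$:
\begin{equation}\label{eq:incl}
\text{find } x\in X:\quad 0\in (A+B)(x).
\end{equation}
Here $A$ is maximal monotone and $B$ is single-valued. For convex-concave saddle-point problems the two operators are of a different nature. The operator $A$ contains a skew part and is not a subdifferential. The operator $B$ collects the smooth terms and is the gradient of a convex function. This paper studies how much inertia such problems tolerate.

\subsection{Splitting methods}

Forward-backward splitting \cite{LM} alternates an explicit step for $B$ with a resolvent step for $A$. Let $B$ be $1/\ell$-co-coercive, let $\lambda$ be the step size and put $\gamma=\lambda\ell$. With a relaxation parameter $\rho>0$, the method converges if $\rho<2-\gamma/2$, see \cite{BC,Gis}. In a suitable metric it contains the primal-dual algorithms of Chambolle and Pock \cite{CP11}, Condat \cite{Con} and V\~u \cite{Vu}. The gradient of an $\ell$-smooth convex function is $1/\ell$-co-coercive, and the standard analysis uses no other property of it.

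\subsection{Inertial methods}

Alvarez and Attouch \cite{AA} showed that the proximal point algorithm still converges after an extrapolation by $\alpha(x^k-x^{k-1})$ with $\alpha<1/3$. Lorenz and Pock \cite{LP} applied a preconditioned forward-backward step at the extrapolated point and proved convergence for
\begin{equation}\label{eq:LP}
\gamma<\frac{2(1-3\alpha)}{(1-\alpha)^2}.
\end{equation}
Relaxed versions were studied by Attouch and Cabot \cite{AC} and by Maul\'en, Fierro and Peypouquet \cite{MFP}. For constant parameters, the condition in \cite[Sect.~4.3]{MFP} is
\begin{equation}\label{eq:coco}
\rho\,(1-\alpha+2\alpha^2)<\left(2-\tfrac\gamma2\right)(1-\alpha)^2,
\end{equation}
which is \eqref{eq:LP} for $\rho=1$. Thus the step size must tend to zero as $\alpha\to1/3$. The ergodic analysis of the inertial primal-dual algorithm in \cite{CP16} has the same feature.

Two special cases are known to behave better. If $A$ is also a subdifferential, then every $\alpha<1$ is allowed for $\gamma\le1$ \cite{JM}, but this excludes the primal-dual algorithms. If $B$ is the gradient of a \emph{quadratic} function and $\gamma<1$, then Lorenz and Pock noticed that their algorithm is an inertial proximal point algorithm in another metric, so that every $\alpha<1/3$ is allowed \cite[Sect.~2]{LP}. They rely on this in their deconvolution experiment, where \eqref{eq:LP} gives only $\alpha<0.237$. Condat, Kitahara, Contreras and Hirabayashi \cite{CKCH} use the same change of metric to enlarge relaxation ranges for quadratic terms.

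The change of metric needs a constant Hessian. This raises the question we answer here: is the additional inertia available because $B$ is linear, or because it is a gradient, and how much of it is there?

\subsection{Multiplier methods}

Our proof compares consecutive iterates with each other as well as with a solution, and checks the resulting inequality in the frequency domain. This technique comes from control theory \cite{WB,ZF,MR}. Lessard, Recht and Packard \cite{LRP} brought it to the analysis of optimization algorithms, and the inequality we use for the gradient is their off-by-one constraint. Goujaud, Dieuleveut and Taylor \cite{GDT} searched numerically for Lyapunov functions and cycles of several methods, including a three-operator splitting with a gradient term. What we add is an explicit pair of multipliers, one for each operator, that works up to the boundary of the convergence region.

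\subsection{Content}

We show that being a gradient is enough, and that the admissible region is larger than the one previously known for quadratic functions. Section~\ref{sec:conv} gives the exact region, treats varying inertia and proves a linear rate. Section~\ref{sec:pd} applies the results to saddle-point problems. Section~\ref{sec:ex} compares the parameter ranges and gives examples that mark the limits of the theorem. The last section lists what remains open.

\section{Convergence of the algorithm}\label{sec:conv}

We make the following standing assumptions. The inclusion \eqref{eq:incl} has a solution, $A$ is maximal monotone, and $B=\nabla f$ for a convex, Fr\'echet differentiable $f:X\to\mathbb R$. The maps $L\ge0$ and $M$ are linear, bounded and selfadjoint, $M$ is uniformly positive definite, and $\lambda,\gamma>0$ satisfy
\begin{equation}\label{eq:ass}
\scp{\nabla f(x)-\nabla f(y)}{x-y}\le\scp{L(x-y)}{x-y}\quad(x,y\in X),\qquad \lambda L\le\gamma M.
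\end{equation}
For $\alpha\in[0,1)$, $\rho>0$ and $x^{-1},x^0\in X$, the algorithm is
\begin{equation}\label{eq:alg}
\begin{cases}
y^k=x^k+\alpha(x^k-x^{k-1}),\\
w^k=(M+\lambda A)^{-1}(M-\lambda B)(y^k),\\
x^{k+1}=(1-\rho)y^k+\rho w^k.
\end{cases}
\end{equation}
The case $\rho=1$ is the algorithm of \cite{LP}.

\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1)$ and $\gamma,\rho>0$, with
\begin{equation}\label{eq:H}
\frac{2\alpha}{1+2\alpha}\le\rho\le1.
\end{equation}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every problem satisfying the standing assumptions and all starting points, $x^k$ converges weakly to a solution of \eqref{eq:incl}.
\item[(ii)] The iterates converge whenever $X=\mathbb R^2$, $M=\id$, $\lambda=1$, $x^{-1}=x^0$, $A$ is linear and monotone, and $f(x)=\frac b2\norm{x}^2$ with $0\le b\le\gamma$.
\item[(iii)] The parameters satisfy
\begin{equation}\label{eq:C}
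\rho\,(1-\alpha+2\alpha^2)\le2(1-\alpha)^2,\qquad \gamma<\gamma_*:=\frac{2(1+\alpha)}{\rho\,(1+2\alpha)}.
\end{equation}
\end{enumerate}
In particular, for $\rho=1$ the algorithm always converges if and only if $\alpha\le1/3$ and $\gamma<2(1+\alpha)/(1+2\alpha)$.
\end{theorem}

We use the abbreviations
\[
\theta=\frac1\rho,\qquad p=1+2\alpha,\qquad m=\theta(1-\alpha),\qquad
\delta=\theta(1-\alpha)^2-\frac{1-\alpha+2\alpha^2}{2}.
\]
Then \eqref{eq:H} says that $\theta\ge1$ and $2\alpha\theta\le p$, and the first condition in \eqref{eq:C} says that $\delta\ge0$. The linear part of \eqref{eq:alg} is described by the polynomials
\[
Y(\zeta)=(1+\alpha)\zeta-\alpha\zeta^2,\qquad W(\zeta)=\theta+(1-\theta)Y(\zeta).
\]
They satisfy $W-Y=\theta(1-\zeta)(1-\alpha\zeta)$. Put $\Pi=\re\big((W-Y)\overline W\big)$. For $|\zeta|=1$ we write $s=|1-\zeta|^2\in[0,4]$. Then $\re(1-Y)=\frac s2(1-3\alpha+\alpha s)$ and $|1-Y|^2=s((1-\alpha)^2+\alpha s)$, which gives
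\begin{equation}\label{eq:Pi}
\Pi=\theta s\big(\delta+\alpha(\theta-\tfrac12)s\big).
\end{equation}

We begin with the necessary conditions. The bound in part (a) also appears for a scalar iteration in \cite[Example 10]{MFP}. Part (c) shows that \eqref{eq:LP} and \eqref{eq:coco} are sharp, up to equality, for general co-coercive $B$.

\begin{proposition}\label{prop:nec}
Let $\alpha\in[0,1)$, $\rho>0$, $X=\mathbb R^2$, $M=\id$ and $\lambda=1$. In each of the following cases there are a linear monotone $A$, a linear $B$ and $x^{-1}=x^0$ for which \eqref{eq:alg} does not converge.
\begin{enumerate}
\item[(a)] $\gamma\ge\gamma_*$, with $B=\gamma_*\id$.
\item[(b)] $\delta<0$, with $B=0$.
\item[(c)] $\rho(1-\alpha+2\alpha^2)>(2-\gamma/2)(1-\alpha)^2$, with a $1/\gamma$-co-coercive $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
Identify $X$ with $\mathbb C$, let $A$ and $B$ be multiplication by $c$ and $b$, and start from $x^{-1}=x^0=1$. Then $x^{k+1}=ty^k$ with $t=1-\rho+\rho(1-b)/(1+c)$.

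Suppose that $t=1/Y(\zeta)$ with $|\zeta|=1$ and $\zeta\ne1$. The polynomial $z^2-t(1+\alpha)z+t\alpha$ has the root $1/\zeta$. Its other root $z_2$ is not $1$, because $t\ne1$. Hence $x^{k+1}-z_2x^k=(1-z_2)\zeta^{-k-1}$ has no limit.

For (a), take $\zeta=-1$, $c=0$ and $b=\gamma_*$. For (c), take $\zeta$ close to $1$, put $q=Y(\zeta)/W(\zeta)$, and choose
\[
b=\tfrac\gamma2\big(1-\overline q/|q|\big),\qquad 1+c=(1-b)q.
\]
Then $\re b=|b|^2/\gamma$ and $t=1/Y(\zeta)$. We have $\re q=1-\theta\delta s+O(s^2)$ and $|1-q|^2=m^2s+O(s^2)$. Therefore
\[
\re c=(1-\tfrac\gamma2)\re q+\tfrac\gamma2|q|-1=\big(\tfrac14\gamma m^2-\theta\delta\big)s+O(s^2).
\]
The hypothesis of (c) says that the coefficient of $s$ is positive, so $A$ is monotone for small $s$. The same construction with $\gamma=0$ proves (b).
\end{proof}

For the rest of this section we assume \eqref{eq:H} and \eqref{eq:C}. Define
\[
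D=2\theta(1+\alpha)-p\ge1,\qquad a=\frac{p-2\theta\alpha^2}{2D}>0,
\]
and let $r\in(0,1)$ solve $r/(1-r)^2=a$. Our two multipliers are
\[
Z(\zeta)=1+m(1-\zeta),\qquad N(\zeta)=\frac{|1-r\zeta|^2}{(1-r)^2}.
\]
On the unit circle, $\re Z=1+ms/2$ and $N=1+as$. The value of $m$ makes $ZY-NW$ vanish to second order at $\zeta=1$. The value of $a$ gives equality at $\zeta=-1$ in the next lemma.

\begin{lemma}\label{lem:freq}
For $|\zeta|=1$ it holds that
\begin{equation}\label{eq:freq}
|ZY-NW|^2\le\frac4{\gamma_*}\,N\,\Pi\,\re Z.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Reduction to one inequality.} Expanding gives
\[
ZY-W=-\theta(1-\zeta)^2\big(1-\alpha(1-\alpha)\zeta\big),
\]
and $(1-\zeta)^2=-s\zeta$. Hence $ZY-NW=s\,U(\zeta)$ with
\[
U(\zeta)=\theta\zeta\big(1-\alpha(1-\alpha)\zeta\big)-aW(\zeta).
\]
The coefficients of $1$ and $\zeta^2$ in $U$ are $-a\theta$ and $-\alpha(m+a(\theta-1))$. Also $U(1)=\theta b-a$, where $b=1-\alpha+\alpha^2$. Thus $|U|^2$ is a polynomial in $s$ of degree at most two, with constant term $(\theta b-a)^2$ and $s^2$-coefficient $a\alpha\theta(m+a(\theta-1))$.

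Put $\kappa=4\theta/\gamma_*=2p/(1+\alpha)$. By \eqref{eq:Pi}, the right side of \eqref{eq:freq} minus the left side is $s\Phi(s)$, where
\[
\Phi(s)=\kappa\big(\delta+\alpha(\theta-\tfrac12)s\big)(1+as)\big(1+\tfrac m2s\big)-s|U|^2.
\]
At $\zeta=-1$ we have $Y=-p$, $W=D$, $\Pi=p\gamma_*D$ and $pZ=ND$. Both sides of \eqref{eq:freq} then equal $4N^2D^2$, so that
\[
\Phi(s)=(4-s)(\varphi_0+\varphi_1s+\varphi_2s^2).
\]
Comparing the coefficients of $1$, $s^3$ and $s$ yields
\begin{align*}
\varphi_0&=\tfrac14\kappa\delta\ge0,\\
\varphi_2&=a\alpha\Big(a\theta(\theta-1)+\frac{m(p-2\alpha\theta)}{2(1+\alpha)}\Big)\ge0,\\
\varphi_0+4\varphi_1&=\kappa\Big(\delta\big(\tfrac{1+m}2+a\big)+\alpha(\theta-\tfrac12)\Big)-(\theta b-a)^2.
\end{align*}
It suffices to show that the last expression is nonnegative, since then $\varphi_0+\varphi_1s\ge0$ on $[0,4]$.

\emph{Elimination of $a$.} If $\alpha>0$, then $\theta\le p/(2\alpha)$ gives $0\le\delta\le(1-2\alpha)(1+\alpha)/(2\alpha)$. Hence $\alpha\le1/2$ and $p\ge4\alpha$. From $\alpha D\le p$ we get
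\[
a\ge\frac\alpha2-\frac{\theta\alpha^3}{p}\ge\frac\alpha2-\frac{\theta\alpha^2}4.
\]
From $\theta\ge1$ and $D\ge1$ we get $a\le\frac12+\alpha(1-\alpha)\le\frac34\le\theta b$. Consequently $\varphi_0+4\varphi_1\ge H(\theta)$, where
\[
H(\theta)=\kappa\Big(\delta\,\tfrac{1+m}2+\alpha(\theta-\tfrac12)\Big)-\Big(\theta\big(1-\alpha+\tfrac54\alpha^2\big)-\tfrac\alpha2\Big)^2.
\]
For $\alpha=0$ we have $H=(\theta-1)/2\ge0$. Now fix $\alpha>0$. Then $H$ is a quadratic polynomial in $\theta$, and it is concave because $\frac\kappa2(1-\alpha)^3\le(1-\alpha)^2$. So we only need to check the endpoints of the interval of admissible $\theta$.

\emph{Left endpoint for $\alpha\le1/3$.} This is $\theta=1$, where
\[
2(1+\alpha)H=\alpha\big(3-\tfrac{21}2\alpha+4\alpha^2+\tfrac{35}8\alpha^3-\tfrac{25}8\alpha^4\big).
\]
The bracket decreases on $[0,1/3]$ and equals $11/162$ at $\alpha=1/3$.

\emph{Left endpoint for $1/3\le\alpha\le1/2$.} Here $\delta=0$, that is, $\theta=\frac{1-\alpha+2\alpha^2}{2(1-\alpha)^2}$. The first term of $H$ equals $p\alpha^2/(1-\alpha)^2$. After taking square roots, $H\ge0$ becomes
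\[
1-3\alpha+\tfrac{25}4\alpha^2-\tfrac{17}4\alpha^3+\tfrac52\alpha^4\le2\alpha(1-\alpha)\sqrt{1+2\alpha}.
\]
On $[1/3,1/2]$ the left side is convex and the right side is concave. At the two ends the inequality reads $\frac{46}{81}\le\frac49\sqrt{5/3}$ and $\frac{11}{16}\le\frac1{\sqrt2}$, and both are true.

\emph{Right endpoint.} For $\theta=p/(2\alpha)$,
\[
4\alpha^2H=1+3\alpha-2\alpha^2-4\alpha^3+8\alpha^4-\big(1+\alpha-\tfrac74\alpha^2+\tfrac52\alpha^3\big)^2.
\]
The last bracket lies between $0$ and $1+\alpha-\frac12\alpha^2$. Therefore
\[
4\alpha^2H\ge\alpha\big(1-2\alpha-3\alpha^2+\tfrac{31}4\alpha^3\big)\ge\alpha(1-2\alpha)(1-3\alpha^2)\ge0.\qedhere
\]
\end{proof}

We now normalize the problem. In the inner product $\scp{M\cdot}{\cdot}$, the operator $\lambda M^{-1}A$ is maximal monotone and $\lambda M^{-1}\nabla f$ is the gradient of $\lambda f$. We may therefore assume $M=\id$ and $\lambda=1$. By \eqref{eq:ass} and the standard characterization of smooth convex functions \cite[Theorem 18.15]{BC}, $\nabla f$ is then $\gamma$-Lipschitz and
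\begin{equation}\label{eq:smooth}
f(x)\ge f(y)+\scp{\nabla f(y)}{x-y}+\tfrac1{2\gamma}\norm{\nabla f(x)-\nabla f(y)}^2\qquad(x,y\in X).
\end{equation}
We move any chosen solution to the origin and transfer the constant $\nabla f(0)$ to $A$. Thus we may also assume $0\in A(0)$, $\nabla f(0)=0$ and $f(0)=0$.

Let $\nu\ge0$ be such that $A-\nu\id$ is monotone. We take $\nu=0$ except for the linear rate. Put $u^k=\nabla f(y^k)$ and
\begin{equation}\label{eq:gv}
w^k=y^k+\theta(x^{k+1}-y^k),\qquad g^k=y^k-w^k-u^k-\nu w^k,\qquad v^k=y^k-\frac{u^k}\gamma.
\end{equation}
The first formula restates \eqref{eq:alg}, and $g^k\in(A-\nu\id)(w^k)$. The quantity that we estimate from both sides is
\begin{equation}\label{eq:S}
S_k=\frac{\scp{g^k-rg^{k-1}}{w^k-rw^{k-1}}}{(1-r)^2}+\scp{u^k}{(1+m)v^k-mv^{k-1}}.
\end{equation}
We also write $I=\norm{x^{-1}}^2+\norm{x^0}^2+\norm{x^1}^2+\norm{u^0}^2$. Below, $c$ and $C$ are positive constants that may change from line to line. They depend on the scalar parameters only.

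\begin{lemma}\label{lem:lower}
The numbers $\pi_k=\scp{g^k}{w^k}$ and $\chi_k=\scp{u^k}{v^k}$ are nonnegative, and for $n\ge1$,
\begin{equation}\label{eq:lower}
\sum_{k=1}^nS_k\ge\sum_{k=1}^n(\pi_k+\chi_k)-CI.
\end{equation}
If $R\ge1$, $rR^2\le1$ and $mR^2\le1+m$, then $\sum_{k=1}^nR^{2k}S_k\ge-CI$.
\end{lemma}

\begin{proof}
Monotonicity gives $\pi_k\ge0$ and
\begin{align*}
\scp{g^k-rg^{k-1}}{w^k-rw^{k-1}}&=r\scp{g^k-g^{k-1}}{w^k-w^{k-1}}+(1-r)(\pi_k-r\pi_{k-1})\\
&\ge(1-r)(\pi_k-r\pi_{k-1}).
\end{align*}
Let $\psi_k=f(y^k)-\norm{u^k}^2/(2\gamma)$. Applying \eqref{eq:smooth} to the pairs $(y^k,0)$, $(0,y^k)$ and $(y^{k-1},y^k)$ gives
\[
\psi_k\ge0,\qquad\chi_k\ge\psi_k,\qquad\scp{u^k}{v^k-v^{k-1}}\ge\psi_k-\psi_{k-1}.
\]
Hence
\[
S_k\ge\frac{\pi_k-r\pi_{k-1}}{1-r}+\chi_k+m(\psi_k-\psi_{k-1}).
\]
Both claims follow by summation, since $\pi_0\le CI$ and $\psi_0\le\chi_0\le CI$.
\end{proof}

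The upper estimate is a statement about arbitrary sequences. It passes from the frequency domain to a finite horizon by continuing the sequences in such a way that $S_k$ vanishes. This device is familiar from the theory of integral quadratic constraints, see \cite{Sei}.

\begin{lemma}\label{lem:upper}
Let $(x^k)_{k\ge-1}$ and $(u^k)_{k\ge0}$ be any sequences in $X$. Put $y^k=x^k+\alpha(x^k-x^{k-1})$ and define $S_k$ by \eqref{eq:gv} and \eqref{eq:S}. Let $n\ge1$.
\begin{enumerate}
\item[(a)] If $\nu=0$, then $\sum_{k=1}^nS_k+cE_n\le CI$, where
\[
E_n=\norm{x^n}^2+\sum_{k=1}^n\Big(\norm{u^k}^2+\norm{x^{k+1}-2x^k+x^{k-1}}^2+\delta\norm{x^{k+1}-x^k}^2\Big).
\]
\item[(b)] Let $\delta>0$ and $\eta\in(0,1)$. If $\nu>0$ is small enough in terms of $\alpha,\rho,\gamma,\eta$, and $R=1+(1-\eta)\nu/m$, then
\[
\sum_{k=1}^nR^{2k}S_k+cR^{2n}\norm{x^n}^2\le CI.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
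Set $R=1$ in case (a). Extend the sequences by zero to the left. For $k>n$, redefine them by
\[
u^k=0,\qquad x^{k+1}=(1-\rho)y^k+\rho rw^{k-1}.
\]
Then $w^k=rw^{k-1}$ and $S_k=0$ for $k>n$. The terms $S_1,\dots,S_n$ are unchanged. Only three terms with $k\le0$ can be nonzero, and they are bounded by $CI$.

The tail $(x^k)_{k\ge n-1}$ obeys a linear recurrence with characteristic polynomial
\[
(z-r)\big(z^2-(1-\rho)(1+\alpha)z+(1-\rho)\alpha\big).
\]
The quadratic factor is positive at $z=\pm1$ and has its constant term in $[0,1)$. So all roots lie in the open unit disc. For $R$ close to $1$, the series
\[
\hat x(\zeta)=\sum_kx^{k+1}\zeta^k,\qquad\hat u(\zeta)=\sum_ku^k\zeta^k
\]
therefore converge on $|\zeta|=R$, in the complexification of $X$. The corresponding series for $y^k$ and $w^k$ are $Y\hat x$ and $W\hat x$. With $\Pi_\nu=\Pi+\nu|W|^2$ and $\zeta=Re^{i\omega}$, Parseval's identity gives
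\[
\sum_{k\in\mathbb Z}R^{2k}S_k=\int_0^{2\pi}\Big(-N\Pi_\nu\norm{\hat x}^2+\re\scp{\hat u}{(ZY-NW)\hat x}-\frac{\re Z}\gamma\norm{\hat u}^2\Big)\frac{d\omega}{2\pi}.
\]
Fix $\gamma'\in(\gamma,\gamma_*)$. Suppose that on $|\zeta|=R$ we have $N,\re Z\ge\frac12$, $\Pi_\nu\ge0$ and
\begin{equation}\label{eq:freqR}
|ZY-NW|^2\le\frac4{\gamma'}N\Pi_\nu\re Z.
\end{equation}
By Young's inequality, the middle term of the integrand is then at most $\sqrt{\gamma/\gamma'}$ times the sum of the absolute values of the other two. Hence
\begin{equation}\label{eq:pars}
\sum_{k=1}^nR^{2k}S_k+c\int_0^{2\pi}\big(\Pi_\nu\norm{\hat x}^2+\norm{\hat u}^2\big)\,d\omega\le CI.
\end{equation}

(a) Here \eqref{eq:freqR} holds by Lemma~\ref{lem:freq}. Since $\alpha=0$ implies $\delta>0$, formula \eqref{eq:Pi} gives $\Pi\ge c(s^2+\delta s)$. So the integral in \eqref{eq:pars} controls the sum in $E_n$. It also controls the tail sum $\sum_{k\ge n}\norm{x^{k+1}-2x^k+x^{k-1}}^2$.

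For scalar sequences, this tail sum is a quadratic form in $(x^{n-1},x^n,x^{n+1})$ that does not depend on $n$. It vanishes only if the tail is affine in $k$, and a decaying affine sequence is zero. The form is thus positive definite. Expanding in an orthonormal basis shows that the tail sum is at least $c\norm{x^n}^2$.

(b) Write $\zeta=R\zeta_0$ with $|\zeta_0|=1$, and let $s=|1-\zeta_0|^2$. The radial derivative of $\Pi$ at $1$ is $-m$, and $W(1)=1$. Hence, uniformly in $\zeta_0$,
\[
\Pi_\nu(\zeta)=\Pi(\zeta_0)+\eta\nu+O(\nu\sqrt s+\nu^2).
\]
Since $\Pi(\zeta_0)\ge\theta\delta s$, Young's inequality gives, for small $\nu$,
\[
\Pi_\nu(\zeta)\ge(1-\sqrt\nu)\,\Pi(\zeta_0)+\tfrac12\eta\nu.
\]
In passing from $\zeta_0$ to $\zeta$, the functions $N$ and $\re Z$ change by factors $1+O(\nu)$, and
\[
|ZY-NW|^2(\zeta)\le(1+\sqrt\nu)\,|ZY-NW|^2(\zeta_0)+O(\nu^{3/2}).
\]
Together with Lemma~\ref{lem:freq} and $\gamma'<\gamma_*$, this proves \eqref{eq:freqR} for small $\nu$. Now \eqref{eq:pars} and $\Pi_\nu\ge\eta\nu/2$ give the claim.
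\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii), and (ii) implies (iii) by Proposition~\ref{prop:nec}. Assume (iii). Lemmas~\ref{lem:lower} and~\ref{lem:upper}(a) give
\begin{equation}\label{eq:energy}
\sup_nE_n<\infty,\qquad\sum_k(\pi_k+\chi_k)<\infty.
\end{equation}
So $x^k$ is bounded, $u^k\to0$, and the second differences of $x^k$ tend to zero. For every $j\ge1$,
\[
j\norm{x^{k+1}-x^k}\le2\sup_i\norm{x^i}+j^2\sup_{i>k}\norm{x^{i+1}-2x^i+x^{i-1}}.
\]
Letting $k\to\infty$ and then $j\to\infty$ shows that $x^{k+1}-x^k\to0$. Hence $y^k-x^k$, $w^k-x^k$ and $g^k$ tend to zero. The graphs of $A$ and $\nabla f$ are sequentially weak-strong closed. Every weak cluster point $\bar x$ of $x^k$ therefore satisfies $0\in A(\bar x)$ and $\nabla f(\bar x)=0$, and is a solution.

We may now take one cluster point as the origin. Let $\bar x$ be any cluster point. Moving the origin to $\bar x$ does not change $g^k$ or $u^k$, because $\nabla f(\bar x)=0$. By \eqref{eq:energy} for this second origin, the nonnegative sequences $\scp{g^k}{w^k-\bar x}$ and $\scp{u^k}{v^k-\bar x}$ are summable. Subtracting them from $\pi_k$ and $\chi_k$, we find that
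\[
\scp{g^k+u^k}{\bar x}=\theta\scp{y^k-x^{k+1}}{\bar x}
\]
is absolutely summable. With $t_k=\scp{x^k-x^{k-1}}{\bar x}$, this means $\sum_k|t_{k+1}-\alpha t_k|<\infty$. Hence $\sum_k|t_k|<\infty$, and $\scp{x^k}{\bar x}$ converges. Along suitable subsequences its limit is both $0$ and $\norm{\bar x}^2$. Thus $\bar x=0$, and $x^k$ converges weakly.
\end{proof}

\begin{remark}
The equivalence holds for every $\rho\in[1/2,1]$ and every $\alpha\in[0,1)$. If $\alpha\le1/2$, then \eqref{eq:H} is satisfied. If $\alpha>1/2$, then $\delta\le(1-2\alpha)(3-\alpha)/2<0$, and all three statements fail by Proposition~\ref{prop:nec}(b).
\end{remark}

The a-priori conditions of \cite{LP} allow a nondecreasing sequence of extrapolation factors. The next theorem shows that the larger region allows this too.

\begin{theorem}\label{thm:var}
Assume \eqref{eq:H}, \eqref{eq:C} and $\delta>0$. Replace $\alpha$ in \eqref{eq:alg} by $\alpha_k\in[0,1)$, where $\alpha_k\to\alpha$ and $\sum_k|\alpha_{k+1}-\alpha_k|<\infty$. Then $x^k$ converges weakly to a solution of \eqref{eq:incl}, and $\sum_k\norm{x^{k+1}-x^k}^2<\infty$.
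\end{theorem}

\begin{proof}
Put $\varepsilon_k=\alpha_k-\alpha$. After discarding finitely many iterations, we may assume that $\beta=\sup_k|\varepsilon_k|+\sum_k|\varepsilon_{k+1}-\varepsilon_k|$ is as small as we wish.

Let $S_k$ be formed from the actual iterates. The proof of Lemma~\ref{lem:lower} applies to it without change. Let $\bar S_k$ be formed from the same $x^k$ and $u^k$ with the constant $\alpha$, so that Lemma~\ref{lem:upper}(a) applies to $\bar S_k$. With $e^k=\varepsilon_k(x^k-x^{k-1})$, the two versions of $w^k$, $g^k$ and $v^k$ differ by $(1-\theta)e^k$, $\theta e^k$ and $e^k$.

The vectors $g^k$ and $w^k-x^k$ are linear combinations of $x^{k+1}-x^k$, $x^k-x^{k-1}$ and $u^k$. Hence
\[
S_k-\bar S_k=\frac\theta{1-r}\scp{e^k-re^{k-1}}{x^k}+O(\beta J_k),
\]
where
\[
J_k=\norm{u^k}^2+\norm{u^{k-1}}^2+\sum_{j=k-1}^{k+1}\norm{x^j-x^{j-1}}^2.
\]
For $j\in\{k-1,k\}$ we have
\[
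\scp{e^j}{x^k}=\tfrac12\varepsilon_j\big(\norm{x^j}^2-\norm{x^{j-1}}^2\big)+O(\beta J_k).
\]
Put $T_n=\max_{-1\le k\le n}\norm{x^k}^2+\sum_{k=1}^nJ_k$. Summation by parts gives $\big|\sum_{k=1}^n(S_k-\bar S_k)\big|\le C\beta T_n$. The two lemmas now yield
\[
cE_n+\sum_{k=1}^n(\pi_k+\chi_k)\le CI+C\beta T_n.
\]
Since $\delta>0$, we have $T_n\le C(I+\max_{k\le n}E_k)$. Thus $T_n\le CI+C\beta T_n$, and $T_n$ is bounded if $\beta$ is small. This proves \eqref{eq:energy}. The rest of the proof of Theorem~\ref{thm:main} applies, since $\sup_k\alpha_k<1$.
\end{proof}

The same estimates give a linear rate for strongly monotone $A$. The parameters need not be tuned to the modulus of strong monotonicity.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:H}, \eqref{eq:C} and $\delta>0$, and let $\eta\in(0,1)$. There is $\nu_0=\nu_0(\alpha,\rho,\gamma,\eta)>0$ with the following property. If $A-\mu M$ is monotone and $0<\lambda\mu\le\nu_0$, then the iterates \eqref{eq:alg} and the solution $x^*$ satisfy
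\[
\norm{x^k-x^*}_M\le C\Big(1+(1-\eta)\frac{\rho\lambda\mu}{1-\alpha}\Big)^{-k}\big(\norm{x^0-x^*}_M+\norm{x^{-1}-x^*}_M\big),
\]
where $C$ depends only on $\alpha,\rho,\gamma,\eta$ and $\lambda\mu$. The factor $1-\eta$ cannot be replaced by a number larger than $1$.
\end{theorem}

\begin{proof}
In the normalized problem, $\nu=\lambda\mu$. For small $\nu$, the number $R$ in Lemma~\ref{lem:upper}(b) satisfies the conditions of Lemma~\ref{lem:lower}. Hence $R^{2n}\norm{x^n}^2\le CI$. Moreover $I\le C(\norm{x^{-1}}^2+\norm{x^0}^2)$, because $\nabla f$ and the resolvent are Lipschitz and vanish at the origin.

For the last claim, take $A=\mu M$ and $f=0$. The iteration is then linear, and its characteristic polynomial has the root $1-\rho\nu/(1-\alpha)+O(\nu^2)$.
\end{proof}

\section{Application to convex-concave saddle-point problems}\label{sec:pd}

Let $X_1,X_2$ be real Hilbert spaces, and consider
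\begin{equation}\label{eq:saddle}
\min_{x\in X_1}\max_{y\in X_2}\ G(x)+Q(x)+\scp{Kx}{y}-F^*(y)-P^*(y).
\end{equation}
Here $K$ is linear and bounded, and $G,F^*$ are proper, convex and lower semicontinuous. The functions $Q,P^*$ are convex with Lipschitz gradients, with constants $L_Q,L_P$. We assume that a saddle point exists. The inertial primal-dual algorithm of \cite{LP}, with a relaxation step added, is
\begin{equation}\label{eq:pd}
\begin{cases}
(\bar x^k,\bar y^k)=(x^k,y^k)+\alpha(x^k-x^{k-1},y^k-y^{k-1}),\\
\tilde x^k=(\id+\tau\partial G)^{-1}\big(\bar x^k-\tau(\nabla Q(\bar x^k)+K^*\bar y^k)\big),\\
\tilde y^k=(\id+\sigma\partial F^*)^{-1}\big(\bar y^k-\sigma(\nabla P^*(\bar y^k)-K(2\tilde x^k-\bar x^k))\big),\\
(x^{k+1},y^{k+1})=(1-\rho)(\bar x^k,\bar y^k)+\rho(\tilde x^k,\tilde y^k).
\end{cases}
\end{equation}

\begin{theorem}\label{thm:pd}
Assume \eqref{eq:H} and $\delta\ge0$, and let $\tau,\sigma>0$ satisfy
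\begin{equation}\label{eq:pdcond}
\tau L_Q<\gamma_*,\qquad\sigma L_P<\gamma_*,\qquad
\norm K^2<\Big(\frac1\tau-\frac{L_Q}{\gamma_*}\Big)\Big(\frac1\sigma-\frac{L_P}{\gamma_*}\Big).
\end{equation}
Then the iterates \eqref{eq:pd} converge weakly to a saddle point of \eqref{eq:saddle}. If $\delta>0$, then $\alpha$ may be replaced by any monotone sequence in $[0,1)$ with limit $\alpha$.
\end{theorem}

\begin{proof}
As in \cite[Sect.~3]{LP}, the iteration is \eqref{eq:alg} on $X_1\times X_2$ with $\lambda=1$ and
\[
A=\begin{bmatrix}\partial G&K^*\\-K&\partial F^*\end{bmatrix},\qquad
M=\begin{bmatrix}\tau^{-1}\id&-K^*\\-K&\sigma^{-1}\id\end{bmatrix}.
\]
The forward operator is the gradient of $f(x,y)=Q(x)+P^*(y)$, and we take $L=\operatorname{diag}(L_Q\id,L_P\id)$. The inequalities \eqref{eq:pdcond} remain true with some $\gamma<\gamma_*$ in place of $\gamma_*$. They then say that $M-L/\gamma$ is uniformly positive definite. Theorems~\ref{thm:main} and~\ref{thm:var} apply.
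\end{proof}

For $\rho=1$, every $\alpha\in[0,1/3]$ is therefore admissible as soon as both brackets below are positive and
\[
\norm K^2<\Big(\frac1\tau-\frac58L_Q\Big)\Big(\frac1\sigma-\frac58L_P\Big).
\]
The classical condition without inertia \cite{Con,Vu} has $1/2$ in place of $5/8$. The conditions of \cite{LP} correspond to the coefficient $(1-\alpha)^2/(2(1-3\alpha))$, which is unbounded as $\alpha\to1/3$.

\subsection{Diagonal preconditioning}

The pointwise step sizes of \cite{PC11} and \cite[Sect.~3.3]{LP} improve in the same way. Let $K$ be a matrix, and let \eqref{eq:ass} hold for $Q$ and $P^*$ with diagonal matrices with positive entries $d_j$ and $e_i$. For $\gamma<\gamma_*$, $c>0$ and $t\in[0,2]$, use diagonal step sizes with
\[
\frac1{\tau_j}=\frac{d_j}\gamma+c\sum_i|K_{ij}|^{2-t},\qquad
\frac1{\sigma_i}=\frac{e_i}\gamma+\frac1c\sum_j|K_{ij}|^t,
\]
where the sums run over the nonzero entries. Summing
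\[
2|K_{ij}x_jy_i|\le c|K_{ij}|^{2-t}x_j^2+c^{-1}|K_{ij}|^ty_i^2
\]
shows that $M\ge L/\gamma$. So the conclusions of Theorem~\ref{thm:pd} hold. In particular, $\alpha=1/3$ can be combined with $\rho=1$ and any $\gamma<8/5$.

\section{Examples}\label{sec:ex}

\subsection{Step sizes and speed}

For $\rho=1$, the suprema of the admissible step sizes $\gamma$ are as follows. Both rows are sharp by Proposition~\ref{prop:nec}.
\[
\begin{array}{l|ccccc}
\alpha&0&0.1&0.2&0.3&1/3\\\hline
B\text{ co-coercive}&2&1.728&1.250&0.408&0\\
B\text{ a gradient}&2&1.833&1.714&1.625&1.6
\end{array}
\]

Now let $M=\id$ and $L=\ell\id$, let $A$ be $\mu$-strongly monotone, and take $\lambda=\gamma/\ell$. For fixed parameters as in Theorem~\ref{thm:rate} and $\mu/\ell\to0$, the worst-case asymptotic contraction factor is
\[
1-\big(h+o(1)\big)\frac\mu\ell,\qquad h=\frac{\rho\gamma}{1-\alpha}.
\]
The example $A=\mu\id$, $f=0$ shows that no fixed parameters, in any range, do better than their value of $h$. We can therefore compare the ranges by means of $h$.

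Without inertia, Proposition~\ref{prop:nec}(a) forces $h<2$, whatever the relaxation. If the parameters are to work for all co-coercive $B$, then Proposition~\ref{prop:nec}(c) forces
\[
h\le\gamma\Big(2-\frac\gamma2\Big)\frac{1-\alpha}{1-\alpha+2\alpha^2}\le2.
\]
So within the co-coercive range, inertia never improves on the plain forward-backward algorithm in this sense. For gradients it does. With $\rho=1$ and $(\alpha,\gamma)$ approaching $(1/3,8/5)$ we obtain $h\to12/5$. With $\rho=1/2$ and $(\alpha,\gamma)$ approaching $(1/2,3)$ we obtain $h\to3$.

\subsection{Relaxation outside the range of the theorem}

Conditions \eqref{eq:C} are necessary for every $\rho$. The following two examples show that they are not sufficient for every $\rho$.

\emph{Strong under-relaxation.} For $|\zeta|=1$, expanding in $s$ gives
\[
\Pi+\gamma_*\re(Y\overline W)=\frac{\gamma_*}4(4-s)\Big(1+\frac{\alpha(p-2\alpha\theta)}{1+\alpha}s\Big).
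\]
If $\rho<8\alpha^2/(1+5\alpha+8\alpha^2)$, this is negative for some $s<4$. Then $\re((1-\gamma)Y/W)>1$ for some $\gamma<\gamma_*$. The construction in Proposition~\ref{prop:nec}, with $b=\gamma$ and $1+c=(1-\gamma)Y/W$, gives a linear problem on which the iterates do not converge.

\emph{Inertia with over-relaxation.} Here quadratic functions need not be the worst case. Take $\alpha=1/10$ and $\rho=7/4$, so that $\delta>0$ and $\gamma_*=22/21$. For quadratic $f$ and $\gamma<1$ the algorithm converges, by the change of metric in \cite[Sect.~2]{LP} and by \cite[Sect.~4.3]{MFP}.

Let $X=\mathbb C$, $\zeta=e^{-2\pi i/3}$ and $x^k=\zeta^{-k}$. Then $y^k=Yx^{k+1}$, and
\[
Y=-\tfrac12-\tfrac35\sqrt3\,i,\qquad W=\tfrac5{14}-\tfrac9{35}\sqrt3\,i.
\]
Put $v=(5+\sqrt3\,i)/7$, and let $\Delta$ be the triangle with vertices $vy^k$. It contains $0$. Since $\overline{(1-v)}\,v=\frac27e^{i\pi/3}$, we have $\re\big(\overline{(1-v)}\,v\,(\zeta^{\pm1}-1)\big)\le0$. So the projection of $y^k$ onto $\Delta$ is $vy^k$.

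The convex function $f=\frac\gamma2\operatorname{dist}^2(\cdot,\Delta)$ is $\gamma$-smooth and satisfies $\nabla f(y^k)=\gamma(1-v)y^k$. Let $A$ be multiplication by
\[
c=\big(1-\gamma(1-v)\big)Y/W-1.
\]
Then $w^k=Wx^{k+1}$, and $x^k$ is an orbit of \eqref{eq:alg} of period three. For $\gamma=1$ we have $\re c=\frac{1715}{1597}-1>0$. Hence $A$ is monotone also for $\gamma$ slightly below $1$. The origin is a solution, but the algorithm cycles.

\section{Conclusion}

When the forward operator is a gradient, inertia and step size are almost independent of each other, even if the backward operator is only monotone. The convergence region of the algorithm of Lorenz and Pock is then determined by linear problems in the plane, and this remains true for every relaxation satisfying \eqref{eq:H}. The enlarged region carries over to preconditioned primal-dual algorithms and contains parameters that are provably faster than those of the co-coercive theory.

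We have not determined the exact region for $\rho>1$ or for $\rho<2\alpha/(1+2\alpha)$. Nor do we claim that the product condition in \eqref{eq:pdcond} is sharp for the special operators of Section~\ref{sec:pd}. Without inertia and smooth terms it is known not to be \cite{LY}.

\end{document}
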